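# Convergence of Learning by Similarity in Coordination Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steiner and Stewart (2007) show that two players who estimate payoffs from similar past coordination problems come to avoid the serially dominated actions of a modified game. If that game has several equilibria, their theorem leaves open whether learning settles down. I prove that the estimates converge almost surely, uniformly in type, to the payoffs of a single Bayesian equilibrium of the modified game. The result assumes compact type intervals, positive Lipschitz similarity functions, and uniformly strict complementarities. It also assumes that each player has two types with opposite dominant actions in the modified game, with density bounded away from zero between them. No symmetry, differentiability or genericity is required. A second theorem allows weak complementarities and uniformly continuous similarity, provided that type spaces are compact, or that similarity is positive and extreme types have dominant actions. It gives convergence to a pure, stable equilibrium for all but countably many values of the outside option.

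Keywords: Similarity, learning, coordination, Bayesian equilibrium, monotone dynamics.

## 1 Introduction

A player who never meets the same problem twice can still learn, by averaging what an action would have paid in problems resembling the current one. Steiner and Stewart (2007), henceforth SS, analyze this rule in two-player, binary-action coordination games. Their main result, Theorem 3.1 of that paper, says that long-run play is consistent with iterated elimination of dominated strategies (IEDS) in a *modified game*, in which the similarity weights act as beliefs.

This is a complete description when the modified game is dominance solvable, as it nearly is in the narrow-similarity limit that SS go on to study. For a given similarity function, however, IEDS may leave both actions available to most types. Nothing in their theorem prevents the behavior of these types from cycling forever.

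The main result here replaces iterated dominance by convergence to one equilibrium. It applies to every game with compact type intervals, positive Lipschitz similarity, uniformly strict complementarities, and dominance regions in the modified game joined by types of positive density (Assumptions A4–A6). The equilibria may be numerous, degenerate or mixed, and they need not have a threshold form.

Complementarities alone do not explain this, since deterministic order-preserving dynamics can have periodic orbits. The proof uses the randomness of experience. A persistent fluctuation would amplify a slight advantage for one action into a permanent change in the players' estimates. But such an advantage can be produced by altering so few observations that the distribution of the history barely changes. Fluctuations therefore cannot persist.

The added assumptions exclude, for example, similarity functions with small support. A second theorem covers the whole compact case of SS, and also unbounded type spaces with positive similarity and dominance in the tails. It leaves out countably many values of the outside option, and for the remaining values shows that the limit is pure and stable.

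Section 2 gives an example. Section 3 sets out the model and the main theorem, and Section 4 proves the generic result. Section 5 discusses earlier work and the origins of the methods.

## 2 Example

Take the investment game of SS. Both players observe $\theta\in[-1,2]$. Not investing pays $0$. Investing pays $\theta$ if the opponent invests and $\theta-1$ otherwise.

Let $I_1,\dots,I_m$ be disjoint closed subintervals of $[0.4,0.6]$ of positive length. Let the density of $\theta$ be constant on their union, and one twentieth as large elsewhere. The two similarity functions are centered normal densities with small, possibly different, variances.

If the variances are small enough, then in the modified game each type in $I_j$ assigns probability at least $0.9$ to $I_j$. Her return to investing is at least $0.9\cdot0.4-0.1\cdot2>0$ if the opponent invests throughout $I_j$. It is at most the negative of this number if the opponent invests nowhere in $I_j$. These inequalities survive a slight smoothing of the density.

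Each of the $2^m$ ways of assigning actions to the intervals is thus preserved by best replies, and extends to an equilibrium by monotone iteration. IEDS eliminates nothing on the intervals, which can carry more than half of the probability. On the other hand, the types $-1$ and $2$ have dominant actions when the variances are small, and all the assumptions of Theorem 3.1 below hold. The estimates of all types therefore converge to the payoffs of one equilibrium.

## 3 The Learning Model

In each period $t=1,2,\dots$ a triple $\omega_t=(\theta_t,x_t^1,x_t^2)$ is drawn, independently and from a fixed distribution. Player $i$ observes her type $x^i_t$, which lies in an interval $X^i$. Both information structures of SS are special cases. Let $X$ be the disjoint union of $X^1$ and $X^2$, so that a strategy profile is a measurable function $\ell:X\to[0,1]$.

Action 0 pays zero. Action 1 pays $u(\theta,a^{-i})$, extended linearly to mixed actions, and this payoff is observed whichever action is chosen. Player $i$ has a similarity function $g^i$. After $n$ periods, the *score* and the *estimated return* of type $x\in X^i$ are

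$$R_n(x)=\sum_{t\le n}u(\theta_t,a_t^{-i})\,g^i(x_t^i-x),\qquad r_n(x)=\frac{R_n(x)}{\sum_{t\le n}g^i(x^i_t-x)} .$$

The profile used in period $n+1$ is $\ell_{n+1}=\mathbf 1\{r_n>0\}$. Behavior is unrestricted where the denominator vanishes.

The following assumptions are maintained throughout. The numbering differs from that of SS.

**A1.** $u$ is bounded and measurable, and $u(\theta,1)\ge u(\theta,0)$.

**A2.** Each $g^i$ is nonnegative, bounded and uniformly continuous, and $\bar g(x):=E\,g^i(x^i-x)>0$ for $x\in X^i$.

**A3.** Either $X$ is compact or both $g^i$ are positive everywhere.

### 3.1 Long-run Characterization

For $x\in X^i$, put

$$B(\ell)(x)=E\big[u(\theta,\ell(x^{-i}))\,g^i(x^i-x)\big],\qquad U(\ell)=B(\ell)/\bar g .$$

Then $U(\ell)(x)$ is the expected payoff of type $x$ from action 1 in the modified game of SS. An *equilibrium* is a profile $\ell$ that equals $1$ where $U(\ell)>0$ and $0$ where $U(\ell)<0$.

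Two observations simplify the analysis. First, by A2 and A3, all denominators are almost surely positive after finitely many periods. Each realization of play therefore coincides with that of one of countably many processes: those that use a prescribed list of actions for a prescribed number of periods, and afterwards use $\ell_{n+1}=\mathbf 1\{R_n>0\}$. All proofs fix one such *opening*.

Second, the strong law for bounded martingale differences and equicontinuity give, almost surely and uniformly on compact sets,

$$r_n-U\Big(\frac1n\sum_{t\le n}\ell_t\Big)\longrightarrow0. \tag{1}$$

**Lemma 3.1.** *Consider a realization satisfying (1). Suppose that, for each type $x$, either $r_n(x)$ converges or $x$ has a strictly dominant action in the modified game. Then there is an equilibrium $\ell^*$ such that $\lim r_n=U(\ell^*)$ wherever the limit exists.*

*Proof.* Let $\ell^*$ be a weak\* subsequential limit of the average profiles in (1), with respect to the type distributions. Then $r_n\to U(\ell^*)$ pointwise along the subsequence. A type with $U(\ell^*)(x)>0$ eventually always chooses 1, either because $r_n(x)$ has a positive limit or because 1 is dominant. So $\ell^*=1$ almost everywhere on this set, and likewise $\ell^*=0$ almost everywhere on $\{U(\ell^*)<0\}$. A change on a null set makes $\ell^*$ an equilibrium. □

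The main theorem uses three more assumptions.

**A4.** Each $X^i$ is compact, and $g^i$ is positive and Lipschitz on $X^i-X^i$.

**A5.** $\inf_\theta\,[u(\theta,1)-u(\theta,0)]>0$.

**A6.** Each player has types $x^i_-,x^i_+$ with $U(1)(x^i_-)<0<U(0)(x^i_+)$. On the interval between them, her type has a density bounded away from zero.

In A6, the arguments $0$ and $1$ denote constant profiles. Thus action 0 is dominant for $x^i_-$ and action 1 is dominant for $x^i_+$.

**Theorem 3.1.** *Assume A1–A6. With probability one, there is an equilibrium $\ell^*$ of the modified game such that*

$$\sup_{x\in X}\,|r_n(x)-U(\ell^*)(x)|\longrightarrow 0 .$$

*In particular, on any compact set of types who are not indifferent at $\ell^*$, play agrees with $\ell^*$ from some period onward.*

*Proof.* See the appendix. □

The equilibrium may depend on the realized history. No action that is a best reply in an equilibrium is removed by IEDS. Under A1–A6, the theorem therefore implies both assertions of the main theorem of SS.

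The proof compares the actual scores with scores that receive a bonus of size $n^{1/2-\eta}$ at some date $n$, for a small $\eta>0$. Almost surely, late bonuses do not lift the long-run estimates above any new lower bound. This limits how large the gap between the two processes can become. The process with the bonus also stays above slightly delayed and advanced copies of the actual process, so the same gap bounds the speed at which estimates move. That speed turns out to be integrable.

One difficulty is that the bonus is smaller than the sampling error. It is overcome by noting that the processes being compared have nearly the same sampling error.

## 4 Generic Convergence and Stability

Now drop A4–A6. Replace $u$ by $u+z$, where $z$ ranges over an open interval $Z$. Equivalently, give the outside option the value $-z$. The function $U$ continues to refer to $z=0$.

**A7.** There is a nonempty compact set $X_0\subseteq X$ such that each type outside $X_0$ has an action that is strictly dominant in the modified game for every $z\in Z$.

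This is automatic if $X$ is compact. In the unbounded case SS use dominance for extreme types in proving their Lemma 3.1. Here it is an explicit assumption.

Call an equilibrium $\ell^*$ *stable* if for each $\epsilon>0$ there is $\delta>0$ with the following property. Any sequence of successive best replies whose payoffs start within $\delta$ of those of $\ell^*$, uniformly on $X_0$, keeps its payoffs within $\epsilon$ of them on $X_0$.

**Theorem 4.1.** *Assume A1–A3 and A7. For all but countably many $z\in Z$, the estimated returns converge almost surely, uniformly on compact sets, to the payoffs $U(\ell^*)+z$ of a pure, stable equilibrium $\ell^*$. Almost every type has a strict preference at $\ell^*$.*

*Proof.* Run the processes for all $z$ on the same draws and with the same opening. By induction, $\ell_n^z$ is nondecreasing in $z$. Let $\tilde\ell^z_n$ equal $\ell^z_n$ on $X_0$ and the dominant action elsewhere. On $X_0$, define

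$$w_z(s)=e^{-s}\int_0^{e^s}U(\tilde\ell^z_{\lfloor t\rfloor+1})\,dt,\qquad\text{so that}\qquad \dot w_z=U(\tilde\ell^z_{\lfloor e^s\rfloor+1})-w_z .$$

These functions are bounded, equicontinuous in type, Lipschitz in $s$, and nondecreasing in $z$. By (1), each type outside $X_0$ eventually uses its dominant action. Bounded convergence and (1) then give $r^z_{\lfloor e^s\rfloor}=w_z(s)+z+o(1)$ almost surely, uniformly on $X_0$.

*Step 1: if $z<z'$, then almost surely $\limsup w_z\le\liminf w_{z'}$.* Put $\gamma=z'-z$. For large $a$ and $s$,

$$w_{z'}(s)\ge w_z(a)-\gamma/2\quad\Longrightarrow\quad w_{z'}(s+h)\ge w_z(a+h)-e^{-h}\gamma/2\quad\text{for all }h\ge0. \tag{2}$$

Indeed, while $w_{z'}(s+h)-w_z(a+h)>-3\gamma/4$, the first process has the higher estimates on $X_0$ and hence the higher profile $\tilde\ell$. So $e^h$ times this difference is nondecreasing, and (2) follows by continuity.

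Let $p$ be a limit point of $w_z$, and let $0<\epsilon\le\gamma/8$. Choose large $a$ and $h$ such that $w_z(a)$ and $w_z(a+h)$ are within $\epsilon$ of $p$, and $e^{-h}\gamma/2\le\epsilon$. The set $\Gamma=\{s\ge a:w_{z'}(s)\ge p-3\epsilon\}$ contains $a$. If $s\in\Gamma$, then (2) gives $w_{z'}(s+h)\ge p-2\epsilon$. Hence $s+[h,h+c\epsilon]\subseteq\Gamma$ for a constant $c>0$. The intervals $a+j[h,h+c\epsilon]$, $j\in\mathbb N$, cover a half-line, so $\liminf w_{z'}\ge p-3\epsilon$. This proves the claim.

*Step 2: convergence.* Let $\lambda$ be a probability measure with full support on $X_0$. By Step 1, the open intervals with endpoints $E\int\liminf w_z\,d\lambda$ and $E\int\limsup w_z\,d\lambda$ are pairwise disjoint. Only countably many can be nonempty. For all other $z$, equicontinuity implies that $w_z$ almost surely has a uniform limit $p_z$. By Lemma 3.1, $p_z=U(\ell_z^*)$ on $X_0$ for an equilibrium $\ell_z^*$.

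*Step 3: purity.* The function $p_z+z$ is strictly increasing in $z$, so the indifference sets $\{p_z+z=0\}$ are disjoint. Only countably many can have positive expected probability. For the other $z$, almost every type has a strict preference, and $\ell_z^*$ can be taken pure. Moreover $\ell_n^z\to\ell^*_z$ almost everywhere, so (1) gives convergence on every compact subset of $X$.

*Step 4: stability.* Discard the countably many discontinuities of the monotone map $z\mapsto E\int p_z\,d\lambda$. For a remaining $z$, take sequences of values as in Step 2 that increase and decrease to $z$. By monotonicity and equicontinuity, their limits almost surely approach $p_z$ uniformly.

Choose $z_-<z<z_+$ from these sequences, with $z_\pm$ close to $z$ and $p_{z_\pm}$ close to $p_z$. Suppose that

$$p_{z_-}+z_-<U(\ell)+z<p_{z_+}+z_+\quad\text{on }X_0 .$$

Every best reply to $\ell$ then lies between $\ell^*_{z_-}$ and $\ell^*_{z_+}$, and so satisfies the same inequalities. These inequalities thus define arbitrarily small invariant neighborhoods of $p_z$. □

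## 5 Related Literature

The model and the modified game are due to SS. The published version of their paper (Steiner and Stewart 2008) treats a larger class of complete information games, and again describes the long run by iterated dominance. Milgrom and Roberts (1990) obtain bounds of the same kind for adaptive learning in supermodular games.

Beggs (2009) proves convergence results for binary-action Bayesian games. In the two-player supermodular case, his limit points are equilibria, and the process converges if equilibria are isolated. Beggs (2015) allows more actions. His players adjust finitely many thresholds, whereas here the state is a pair of functions and strategies need not be monotone.

The closest stochastic approximation result is that of Benaïm and Faure (2012), who extend Hofbauer and Sandholm (2002). For smooth, irreducible cooperative systems in finite dimension, with nondegenerate noise, they show that the limit set is an ordered arc of equilibria. It is a point if the vector field is analytic. Their argument, in the tradition of Pemantle (1990), rests on repulsion from smooth invariant manifolds. It does not apply here, since the state is infinite-dimensional, best replies are discontinuous, and no covariance condition is imposed. Theorem 3.1 also rules out wandering along an arc of equilibria. For nonconvergence in deterministic monotone systems, see Smale (1976) and, for best-response dynamics, Ghosh (2026, Theorem 3.2).

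Several ideas in the proofs are borrowed.

- Lemma A.4 is a noisy form of the convergence criterion for monotone flows. Both that criterion and the counting argument in Section 4 follow Hirsch (1985).
- Comparing a solution with its own translates is the sliding method of Berestycki and Nirenberg (1991).
- Working with a narrower cone than the positive one goes back to Birkhoff (1957).
- Hill, Lane and Sudderth (1980) use monotone comparisons for urns. Changing a distribution slightly in total variation in order to obtain anticoncentration is a general method of Chatterjee (2019).
- The link between monotone comparative statics and stability is the correspondence principle of Echenique (2002).

## 6 Conclusion

Under A1–A6, the equilibria of the modified game describe the long run of similarity-based learning whether or not that game is dominance solvable. Under A1–A3 and A7, the same holds for all but countably many outside options. I do not know whether exceptional values actually occur in the latter case. The proof of Theorem 3.1 needs a change in the behavior of any group of types to reach all types of the opponent, which can fail when similarity has small support.

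## A Appendix

This appendix proves Theorem 3.1. The letters $c,C$ denote positive constants that depend only on the primitives and may change from line to line. A number $\eta\in(0,1/100)$ will be fixed in Lemma A.7, in terms of constants that do not depend on it. The meaning of "large" may depend on $\eta$ and on the realization. Put

$$\varepsilon(s)=e^{-(1/2-\eta)s},\qquad \delta(s)=e^{-(1/2+\eta)s},\qquad \varepsilon_0(s)=e^{-(1/2+2\eta)s}.$$

**An order on functions.** Let $\|f\|$ be the supremum norm on $X$. Let $|f|_i$ be the supremum norm plus the Lipschitz constant on $X^i$, and put $\|f\|_*=\max_i|f|_i$. By A4, there is $\Lambda\ge1$ such that $|f|_i\le\Lambda\min_{X^i}f$ whenever $f=g^i(x'-\cdot)$ with $x'\in X^i$. Define

$$K=\{f:\ |f|_i\le\Lambda\min_{X^i}f,\ i=1,2\},\qquad \nu(f)=\min_i\Big[\min_{X^i}f-\frac{\max_{X^i}f-\min_{X^i}f}{2\Lambda}\Big].$$

The set $K$ is a closed convex cone. Write $f'\succeq f$ if $\nu(f'-f)\ge0$. This closed partial order implies the pointwise order. Three facts will be used repeatedly.

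**(F1)** The functional $\nu$ is superadditive and positively homogeneous, commutes with adding constants, and satisfies $\nu(f)\le\min f$ and $|\nu(f)-\nu(f')|\le2\|f-f'\|$. If $f\in K$, then $\nu(f)\ge\frac12\min f$. If $f\succeq0$, then $\max_{X^i}f\le(1+2\Lambda)\min_{X^i}f$.

**(F2)** If $\ell'\ge\ell$, then $B(\ell')-B(\ell)\in K$.

**(F3)** Call $f$ *regular* if $\|f\|_*\le C$, $f(x^i_-)\le-c$ and $f(x^i_+)\ge c$ for both $i$. Let $f$ be regular and $0<\gamma\le C$. Suppose that on $X^i$ we have $\ell'\ge\ell$, with $\ell'-\ell=1$ on $\{-\gamma<f<0\}$ or on $\{0<f<\gamma\}$. Then $B(\ell')-B(\ell)\ge c\gamma$ on $X^{-i}$.

For (F3), the Lipschitz bound and A6 give each of the two sets probability at least $c\gamma$. Then A4 and A5 give the conclusion.

**Paths.** For a large integer $k$, let $R^k$ be the process that receives the constant bonus $e^k\delta(k)$ on all scores at the end of period $\lfloor e^k\rfloor$. It uses the same draws and the same rule as $R$. By induction, it always uses a weakly higher profile than $R$.

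For either process, let $M_n$ be the martingale obtained by summing, over $t\le n$, the period-$t$ increment of the score (without the bonus) minus $B(\ell_t)$. With $n=\lfloor e^s\rfloor$, define its *path* and *error* by

$$w(s)=e^{-s}\big[R_n-M_n+(e^s-n)B(\ell_{n+1})\big],\qquad \xi_w(s)=e^{-s}R_n-w(s).$$

Denote the path of $R$ by $v$, and that of $R^k$, for $s\ge k$, by $y_k$. Each satisfies

$$\dot w=B(\ell_w)-w,\qquad \ell_w=\mathbf 1\{w+\xi_w>0\}. \tag{3}$$

So does each time translate $w^h(s)=w(s+h)$, with the translated error. Translates will also be called paths. Paths are bounded and Lipschitz in time for $\|\cdot\|_*$. Also $\nu(y_k(k)-v(k))\ge\delta(k)$.

**Lemma A.1.** *Almost surely, the following hold for all large $s$ and all $k\le s$.*

1. *$\|\xi_v(s)\|\le\varepsilon(s)$ and $\|\xi_{y_k}(s)\|\le\varepsilon(s)$.*
2. *$\|\xi_v(s+h)-\xi_v(s)\|\le\varepsilon_0(s)$ whenever $0\le h\le e^{-5\eta s}$.*
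3. *$\|\xi_{y_k}(s)-\xi_v(s)\|\le\varepsilon_0(s)$ whenever $\|y_k(s)-v(s)\|\le e^{-7\eta s}$.*

*Proof.* Freedman (1975) shows that a martingale $N$ starting at zero, with increments bounded by $C$ and predictable quadratic variation $V$, satisfies

$$P(|N_n|\ge\lambda,\ V_n\le b)\le2\exp\big(-\lambda^2/(2b+2C\lambda)\big).$$

Apply this on a grid of types with spacing $1/n$. The martingales below are $Cn$-Lipschitz in type, so the grid costs an error $O(1)$. Union bounds and the Borel–Cantelli lemma give, for large $n$, all $n<n'\le2n$ and all $k\le1+\log n$,

$$\|M_n\|+\|M^k_n\|\le Cn^{1/2+\eta/4},\qquad \|M_{n'}-M_n\|\le Cn^{\eta/4}\sqrt{n'-n}.$$

Since $\xi_w(s)=e^{-s}(M_n+O(1))$, the first two statements follow.

Apart from the bonus, the increments of $R^k-R$ lie in $[0,C]$. The predictable variation of $M^k-M$ at any type is therefore at most $Ce^s\|y_k(s)-v(s)\|$. Use the inequality with $b=Cn^{1-7\eta}$ and $\lambda=n^{1/2-3\eta}$. The failure probability at each grid point is at most $2\exp(-cn^\eta)$, and the third statement follows in the same way. □

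By A6 and Lemma A.1, the functions $w$ and $w+\xi_w$ are regular at large times, for $w=v$ and for $w=y_k$ with $k$ large. Only such paths and times are considered from now on.

For a continuous function $q$, let $E_q$ be the set of score sequences with $\liminf_n\nu(R_n/n-q)\ge0$.

**Lemma A.2.** *For each $q$, almost surely, if $R\notin E_q$ then $R^k\notin E_q$ for all large $k$.*

*Proof.* By A6, there is $c>0$ such that the disjoint events $\Omega_-=\{u(\theta,1)\le-c\}$ and $\Omega_+=\{u(\theta,0)\ge c\}$ both have positive probability. Put $n=\lfloor e^k\rfloor$. Among the first $n$ draws, replace each draw lying in $\Omega_-$, independently with probability $\pi=C_0\delta(k)$, by a fresh draw conditioned on $\Omega_+$. Let $\tilde R$ be the resulting scores.

By induction, every increment of $\tilde R-R$ lies in $K$. In a period without replacement, this is because $\tilde R$ uses the higher profile. In a period with replacement, it holds whatever the actions, and the increment is bounded below by a positive constant.

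For a large enough constant $C_0$, Chebyshev's inequality now gives $\nu(\tilde R_n-R_n)\ge e^k\delta(k)$, except with probability $O(e^{-k}/\delta(k))$. In that case $\tilde R_t\succeq R^k_t$ for all $t\ge n$.

The law of an altered draw has a density with second moment at most $1+C\pi^2$ relative to the original law. The laws of the two sequences of draws are therefore within total variation distance $((1+C\pi^2)^n-1)^{1/2}=O(e^{-\eta k})$. Since $R\in E_q$ implies $\tilde R\in E_q$,

$$P(R^k\in E_q,\ R\notin E_q)\le O(e^{-k}/\delta(k))+P(\tilde R\in E_q)-P(R\in E_q)=O(e^{-\eta k}).$$

These probabilities are summable in $k$. □

Fix a realization for which Lemma A.1 holds, and for which Lemma A.2 holds for every $q$ in a countable dense subset $Q$ of the continuous functions on $X$. The rest of the proof is deterministic.

Say that $w'$ *dominates* $w$ on $[a,b]$ if $w'(a)\succeq w(a)$ and $\ell_{w'}\ge\ell_w$ on $[a,b]$. Put $D=w'-w$. By (3) and (F2), $e^sD(s)$ then has increments in $K$. In particular, $e^s\nu(D(s))$ and $e^s\|D(s)\|$ are nondecreasing. The path $y_k$ dominates $v$ at all times.

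**Lemma A.3.** *There is $c_1\in(0,1]$ such that the following hold, with $c_2=c_1^2/4$. In each part, $\epsilon>0$ bounds the norms of the differences between the errors of the paths, on the interval concerned.*

*(a) If $\nu(D(a))\ge2e^T\epsilon$, then $w'$ dominates $w$ on $[a,a+T]$.*

*(b) If $w'$ dominates $w$ on $[a,a+1]$ and $\epsilon\le c_1\|D(a)\|$, then $\nu(D(a+1))\ge c_1\|D(a)\|$.*

*(c) Let a path $y$ dominate both $w$ and $w'$ on $[a,a+2]$, and put $d=\|y(a)-w(a)\|$. If $\epsilon\le c_2d$ and $\nu(D(a+1))<c_1d/2$, then*

$$\|(y-w')(a+1)\|\ge c_1d/4,\qquad \nu((y-w')(a+2))\ge c_2d .$$

*Part (c) also holds with the order reversed.*

*Proof.* (a) While $\min D>\epsilon$, we have $\ell_{w'}\ge\ell_w$. Hence $\min D(s)\ge e^{a-s}\nu(D(a))\ge2\epsilon$, and continuity extends this to the whole interval.

(b) Let the norm of $D(a)$ be attained on $X^i$. By (F1), $D\ge c\|D(a)\|$ on $X^i$ throughout $[a,a+1]$. If $c_1$ is small, the errors remove at most half of this margin. Applying (F3) to $f=w+\xi_w$ gives $B(\ell_{w'})-B(\ell_w)\ge c\|D(a)\|$ on $X^{-i}$.

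Thus $D\ge c\|D(a)\|$ on $X^{-i}$ during $[a+\frac12,a+1]$, and the same argument applies there with the players exchanged. So $eD(a+1)-D(a)$ is an element of $K$ with minimum at least $c\|D(a)\|$. Now use (F1).

(c) By (b), $\nu((y-w)(a+1))\ge c_1d$. Hence $\nu(D(a+1))\ge c_1d-2\|(y-w')(a+1)\|$, which gives the first inequality. Another application of (b) gives the second. The reversed statement has the same proof. □

Let $w$ be $v$ or $y_k$, and let $a<b$. Say that $w$ *rises* from $a$ to $b$ if $\nu(w(b)-w(a))\ge8e^{b-a}\varepsilon(a)$. Say that it *falls* if $\nu(w(a)-w(b))\ge8e^{b-a}\varepsilon(a)$.

**Lemma A.4.** *If $w$ rises from a large time $a$ to $b$, then $w(s)\succeq w(b)$ for all large $s$. If it falls, then $w(s)\preceq w(b)$ for all large $s$.*

*Proof.* Consider a rise. Put $h=b-a$, $\gamma=\nu(w(b)-w(a))$, and $\Gamma=\{s\ge a:\nu(w(s)-w(a))\ge\gamma/2\}$. Then $b\in\Gamma$.

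If $s\in\Gamma$, Lemma A.3(a), applied to $w(s+\cdot)$ and $w(a+\cdot)$, gives $w(s+h)\succeq w(b)$. By Lipschitz continuity in time, $s+[h,h+c\gamma]\subseteq\Gamma$. So $\Gamma$ contains a half-line, which proves the claim. Falls are symmetric. □

The next lemma shows that movement without rises or falls creates a barrier that other paths cannot cross. For an integer $H\ge3$, put

$$\Delta(\tau)=\max_{0\le h\le H}\|v(\tau)-v(\tau-h)\|_* .$$

Call $\tau$ *active* if

$$\Delta(\tau)>\max\Big\{e^{-\tau/4},\ \tfrac12\sup_{1\le h\le H+4}\Delta(\tau-h)\Big\}.$$

**Lemma A.5.** *The integer $H$ can be chosen, depending only on the primitives, so that the following hold.*

*(a) If no time in $[a,b]$ is active, then $v([a+T,b])$ has diameter at most $Ce^{-cT}$ for every $T\ge0$.*

*(b) Let $\tau$ be large and active. Suppose that $v$ neither rises nor falls between two times in $J=[\tau-2H-4,\tau+2]$. Let $w$ be $v$, or $y_k$ with $k\le\tau$, and let $s_0\ge\tau$. If*

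$$\nu(w(s)-v(s'))\ge e^{-\tau/3}\quad\text{for all }s\in[s_0,s_0+3],\ s'\in J,$$

*then $w(s)\succeq v(\tau-1)$ for all $s\ge s_0$. The same holds with the order reversed.*

*Proof.* (a) Since $\Delta$ is bounded, induction over unit intervals gives $\Delta(\tau)\le C2^{-(\tau-a)/(H+4)}$ on $[a,b]$. Sum this bound.

(b) Put $c_3=c_2(e-2)/(2e\Lambda)$. By the Arzelà–Ascoli theorem, we can choose $H$ so that among any $\lfloor H/3\rfloor$ functions with $\|f\|_*\le2$, two are within $c_3/4$ in the supremum norm.

Write $\Delta=\Delta(\tau)$, and let the maximum defining it be attained at $h$. Put $b_1=\tau-1$ and $b_2=\tau-1-h$. On $[\tau-2H-4,\tau-H-4]$, the path $v$ stays in a $\|\cdot\|_*$-ball of radius $2\Delta$, because $\tau$ is active. For $l=1,2$, this interval therefore contains times $a_l<a_l'$ in $b_l-3\mathbb N$ with

$$\|v(a_l)-v(a'_l)\|\le c_3\Delta/4. \tag{4}$$

Let $F=\bigcup_l\{a_l,a_l+3,\dots,b_l\}$. It suffices to show that the property

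$$\nu(w(s)-v(s'))\ge e^{-\tau/3}\quad\text{for all }s'\in F$$

passes from any $s\ge\tau$ to $s+3$.

All the errors involved are $O(\varepsilon(\tau))=o(e^{-\tau/3})$. By Lemma A.3(a), $w(s+\cdot)$ dominates each $v(s'+\cdot)$ on $[0,3]$. Put $D_l=w(s+\cdot)-v(b_l+\cdot)$ and $I_l=eD_l(1)-D_l(0)$. Then $I_l\in K$, and $\|I_l\|_*\le e\Lambda\|D_l(1)\|$. On the other hand,

$$\|I_2-I_1\|_*\ge e\Delta-\Delta(\tau-1)\ge(e-2)\Delta .$$

So $\|D_l(1)\|\ge(e-2)\Delta/(2e\Lambda)$ for some $l$.

Apply Lemma A.3(c) on $[1,3]$ to $w(s+\cdot)$, $v(b_l+\cdot)$ and $v(s'+\cdot)$. Its hypothesis holds, since otherwise $v$ would rise or fall between $b_l+2$ and $s'+2$; here we use $\Delta>e^{-\tau/4}$. We obtain

$$\nu(w(s+3)-v(s'+3))\ge c_3\Delta\quad\text{for all }s'\in F .$$

The times $s'+3$ include all of $F$ except possibly $a_1,a_2$, and they include $a_1',a_2'$. By (4), the margin over $v(a_1)$ and $v(a_2)$ is at least $c_3\Delta/2$. This exceeds $e^{-\tau/3}$, as required. The reversed statement is symmetric. □

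Let $L$ be the set of limit points of $v$. It is nonempty and compact.

**Lemma A.6.** *If $L$ has a least or a greatest element for $\preceq$, then $v$ converges.*

*Proof.* Let $p$ be a least element; it is regular. The other case is symmetric, with $\mathbf 1\{p>0\}$ in place of $\ell_p$ below. Put $\rho(s)=\|v(s)-p\|$, and suppose that $G=\limsup\rho>0$. We have $\liminf\rho=0$ and $\nu(v(s)-p)\ge-o(1)$.

*Step 1: with $\ell_p=\mathbf 1\{p\ge0\}$, we have $B(\ell_p)\succeq p$.* Take $s_j\to\infty$ with $v(s_j)\to p$, and fix $h>0$. For large $j$, we have $\ell_v\le\mathbf 1\{p\ge-Ch\}$ on $[s_j,s_j+h]$. Hence

$$v(s_j+h)\preceq e^{-h}v(s_j)+(1-e^{-h})B(\mathbf 1\{p\ge-Ch\}).$$

Letting $j\to\infty$ gives $p\preceq B(\mathbf 1\{p\ge-Ch\})$. Now let $h\to0$.

*Step 2: for each $\gamma\in(0,G)$ there is $\psi(\gamma)\in(0,\gamma)$ such that, for large $s$,*

$$\rho(s)\ge\gamma\quad\Longrightarrow\quad \rho\ge\psi(\gamma)\text{ on }[s,s+3]\ \text{ and }\ \nu(v(s+1)-p)\ge\psi(\gamma).$$

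By (F1) and Lipschitz continuity, $v-p\ge c\gamma$ on some $X^i$ during an interval $[s,s+h]$, where $h\le1/2$ depends only on $\gamma$. By (F3) and Step 1, $B(\ell_v)\ge p+c\gamma$ on $X^{-i}$ during this interval. So $v(s+h)-p\ge\beta$ on all of $X$, for some $\beta>0$ depending only on $\gamma$.

While $v-p$ exceeds the error, $\ell_v\ge\ell_p$ and hence $B(\ell_v)\ge p$. Thus $v-p\ge e^{-3}\beta$ on $[s+h,s+3]$. On this interval, (F1)–(F3) and Step 1 give $\nu(B(\ell_v)-p)\ge c\beta$. Integrating (3) over $[s+h,s+1]$ completes the step.

*Step 3.* Put $\gamma=G/2$, $\gamma'=\psi(\gamma)$ and $\beta=\psi(\gamma'/8)/2$. There are arbitrarily late intervals $[a,b]$ with $\rho(a)=\gamma$, $\rho(b)=\beta$, and $\beta\le\rho\le\gamma$ in between. Step 2 gives $\rho(b-2)<\gamma'/8$.

The path cannot fall from a large time to a time $s$ with $\rho(s)<G$. Otherwise Lemma A.4 would place all of $L$ between $p$ and $v(s)$, forcing $G\le\rho(s)$.

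Fix $T\ge2H+5$. For large $a$, we have $\rho\ge\gamma'/4$ on $[a,a+T]$. On $[a,a+3]$ this is Step 2. At a later time $s\le a+T$, the inequality $\rho(s)<\gamma'/4$ would give $\nu(v(a+1)-v(s))\ge\gamma'/2$, which is a forbidden fall. It follows that $a+T<b-2$, and

$$\|v(a+T)-v(b-2)\|\ge\gamma'/8. \tag{5}$$

On $[a+1,b]$, Step 2 gives $\nu(v-p)\ge\psi(\beta)$. There is no rise within this interval, since Lemma A.4 would then put a point of it below $p$. There is no fall either. By Step 2 and $\liminf\rho=0$, there are also arbitrarily late intervals of length 3 on which $\rho\le\psi(\beta)/4$.

If some $\tau\in[a+2H+5,b-2]$ were active, the reversed form of Lemma A.5(b), with $w=v$, would place $L$ below $v(\tau-1)$. This would give $G\le\gamma$, which is false. So no such time is active. For large $T$, Lemma A.5(a) contradicts (5). □

**From now on, suppose that $v$ does not converge.** By Lemma A.6 and compactness, there is $\gamma_0>0$ such that

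$$\text{no function within distance }\gamma_0\text{ of }L\text{ lies below all of }L\text{ or above all of }L, \tag{6}$$

in the order $\preceq$. By Lemma A.4, $v$ therefore has no rises or falls at large times.

Take a sufficiently fine finite net in $L$, subtract $\gamma_0/2$ from its members, and approximate the results by elements of $Q$. This gives finitely many $q\in Q$, all within $\gamma_0$ of $L$, such that each $v(\tau)$ with $\tau$ large lies above one of them. By (6), $R\notin E_q$ for each of these $q$. Lemma A.2 then shows that, for all large $k$ and $\tau$,

$$\text{the relation }y_k(s)\succeq v(\tau)\text{ fails for arbitrarily large }s. \tag{7}$$

**Lemma A.7.** *If $\eta$ is small enough, then $\|y_k(s)-v(s)\|\le e^{-7\eta s}$ for all large $k$ and all $s\ge k$.*

*Proof.* Write $y=y_k$ and $d(s)=\|y(s)-v(s)\|$. Suppose that $d(a)>e^{-7\eta a}$ for some $a\ge k$. Since $e^sd(s)$ is nondecreasing, $d(s)\ge e^{-s/5}$ on $[a,1.1a]$. Let $b\le\infty$ be the supremum of the times up to which $d(s)\ge e^{-s/4}$ holds, starting from $a$.

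Fix a constant $H_*\ge2H+7$ with $e^{-(H_*+2)/5}\le c_2/4$. Say that a shift $h$, with $|h|\le H_*$, is *captured* at $s\in[a,b]$ if $\nu((y-v^h)(s))\ge e^{-s/3}$.

*Step 1: captured shifts remain dominated.* If $h$ is captured at $s$, then for all finite $\tau\in[s,b]$, the path $y$ dominates $v^h$ on $[\tau,\tau+2]$, and

$$\nu((y-v^h)(\tau+2))\ge c_2d(\tau),\qquad \|(y-v^h)(\tau)\|\le Cd(\tau+1). \tag{8}$$

Indeed, the errors are $o(e^{-\tau/3})$, so Lemma A.3(a) gives domination on $[s,s+4]$. Whenever domination holds on $[\tau,\tau+2]$ with $\tau\le b$, apply Lemma A.3(c) with $(w,w')=(v,v^h)$. Its hypothesis holds because $v$ has no rises or falls. This gives the first inequality, and part (a) then extends domination to $\tau+6$.

The second inequality is immediate if $\|(y-v^h)(\tau)\|\le d(\tau)$. Otherwise it follows from part (c) with $(w,w')=(v^h,v)$.

*Step 2: the set of captured shifts expands.* There is a constant $\kappa\in(0,1]$ with the following property. Suppose that $0<H'\le H_*$, that all shifts $|h|\le H'$ have been captured by time $s$, that $s+5\le b$, and that

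$$d(s+5)\le e^{10}d(s). \tag{9}$$

Then all shifts of size at most $\min\{H_*,\,H'+\kappa\min(H',1)\}$ are captured by time $s+5$.

To prove this, let $0\le h\le H'$ and $0<h_1\le\kappa\min(H',1)$, with $h+h_1\le H_*$. Negative shifts are treated in the same way. Put $f=v^h-v^{h-h_1}$.

For $|h'|\le H'$, (8) and (9) bound $\|y-v^{h'}\|$ by $Cd(s)$ on $[s+3,s+4]$. The function $e^{\tau-s}(y-v^{h'})(\tau)$ has increments in $K$. The norm of an element of $K$ is at most $\Lambda$ times the sum of its values at two fixed types, one for each player. So $y-v^{h'}$ has total variation at most $Cd(s)$ on $[s+3,s+4]$, and hence so does $f$.

For any integer $N\ge1$, there is therefore a subinterval $[\alpha,\alpha+1/N]$ on which $f$ varies by at most $Cd(s)/N$. The average of $f$ over it equals

$$N\int_{h-h_1}^{h}\big[v(\alpha+1/N+h')-v(\alpha+h')\big]\,dh' .$$

We have $\|v(\tau+h')-v(\tau)\|\le Cd(s)$ for $\tau\in[s+3,s+4]$ and $|h'|\le H'$. Chaining this bound shows that the integrand has norm at most $Cd(s)(3+1/(NH'))$. Consequently,

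$$\|f(\alpha)\|\le Cd(s)(1/N+\kappa N).$$

Choose $N$ and then $\kappa$ so that the right side is at most $c_2e^{-3}d(s)/4$. Neither choice depends on $\eta$.

At $\tau=\alpha-h_1\in[s+2,s+5]$, (8) gives $\nu((y-v^h)(\tau))\ge c_2e^{-3}d(s)$. Moreover $(v^{h+h_1}-v^h)(\tau)=f(\alpha)$. Thus

$$\nu((y-v^{h+h_1})(\tau))\ge c_2e^{-3}d(s)/2\ge e^{-\tau/3},$$

so $h+h_1$ is captured.

*Step 3: all shifts $|h|\le H_*$ are captured by time $1.1a$.* Fix $\eta$ with $0<7\eta<\log(1+\kappa)/150$. By Lemma A.3(b) and Lipschitz continuity, all shifts $|h|\le ce^{-7\eta a}$ are captured at $a+1$.

The interval $[a+1,1.1a]$ contains $a/50+O(1)$ consecutive blocks of length 5. In each block, $\log d$ decreases by at most 5. In a block violating (9), it increases by more than 10. Its total increase is at most $a/10+O(1)$, because $d$ is bounded. Hence at least $a/150-O(1)$ blocks satisfy (9). By Step 2 and the choice of $\eta$, these suffice when $a$ is large.

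*Step 4: $b=\infty$.* Put $s_j=1.1a+j(H_*+2)$. Suppose that $s_j\le b$ and $d(s_j)\ge e^{-s_j/5}$, as is true for $j=0$. Since $e^sd(s)$ is nondecreasing and $a$ is large, $s_{j+1}\le b$.

If $d(s_{j+1})<e^{-s_{j+1}/5}$, then $d(s_{j+1})\le c_2d(s_j)/4$. By (8) with $h=H_*$,

$$\nu\big(y(s_j+2)-y(s_{j+1})\big)\ge c_2d(s_j)/2 ,$$

so $y$ falls. By Lemma A.4 and $v\preceq y$, all of $L$ lies below $y(s_{j+1})$. But this function is within $\gamma_0$ of $L$, contrary to (6). So the induction continues, and $b=\infty$.

Now (8) gives $\nu(y(s)-v(s+h))\ge ce^{-s/4}$ for all large $s$ and all $|h|\le H_*$. Since $v$ does not converge, Lemma A.5(a) provides arbitrarily large active times $\tau$. Lemma A.5(b), with $s_0=\tau$, gives $y(s)\succeq v(\tau-1)$ for all $s\ge\tau$. This contradicts (7). □

*Proof of Theorem 3.1.* We continue to suppose that $v$ does not converge. Fix a large integer $k_1$, let $S$ be large relative to $k_1$, and let $0<h\le e^{-6\eta S}$.

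For $s\in[k_1,S+6]$, we have $h\le e^{-5\eta s}$. By Lemmas A.1 and A.7, the errors of $v$, $v^h$ and $y_k$, for $k_1\le k\le s$, differ by at most $2\varepsilon_0(s)=o(\delta(s))$.

*Step 1: for any fixed $\beta>0$, if $k_1$ is large enough, then*

$$\nu\big(\pm(v^h-v)(s)\big)<\beta\delta(s)\quad\text{for }s\in[k_1,S+4]. \tag{10}$$

Suppose that this fails at $s$. By Lemma A.3(a), $\nu(\pm(v^h-v))\ge\beta\delta(s)/e$ throughout $[s,s+1]$, with the same sign. Put $N=\lfloor1/h\rfloor$, and add the inequalities at $s,s+h,\dots,s+(N-1)h$. This gives

$$\nu\big(\pm(v(s+Nh)-v(s))\big)\ge\frac{\beta\delta(s)}{2eh}\ge\frac{\beta}{2e}\,e^{-(1/2-4\eta)s}\ge8e\,\varepsilon(s).$$

So $v$ rises or falls, which is impossible. Below, (10) is used with a constant $\beta$ small enough to supply the hypothesis of Lemma A.3(c).

*Step 2.* Put $c_4=\min\{c_2/8,\,e^{-2}/2\}$. We show that for each $j\in\{k_1,k_1+2,\dots\}$ with $j\le S+2$, there is $k\in[k_1,j]$ such that

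$$\nu((y_k-v)(j))\ge c_4\delta(j),\qquad \nu((y_k-v^h)(j))\ge c_4\delta(j). \tag{11}$$

For $j=k_1$, take $k=k_1$. This works because $\|v^h-v\|\le Ch\le\delta(k_1)/4$ when $S$ is large.

Suppose that (11) holds at $j\le S$. By Lemma A.3(a), $y_k$ dominates $v$ and $v^h$ on $[j,j+4]$. There are two cases.

- If $\|(v^h-v)(j)\|\le\delta(j)/4$, switch to $y_j$. Both of its margins are at least $\delta(j)/2$ at time $j$. By Lemma A.3(a), they are at least $e^{-2}\delta(j)/2$ at time $j+2$.
- Otherwise, $y_k(j)$ is at distance at least $\delta(j)/8$ from one of $v(j)$ and $v^h(j)$. Apply Lemma A.3(c) with that path as $w$, and with each of the two as $w'$. By (10), both margins at $j+2$ are at least $c_2\delta(j)/8$.

In either case, (11) holds at $j+2$.

*Step 3.* Let $s\in[S,S+1]$. Choose $j$ as in Step 2 with $s\in[j,j+2]$, and the corresponding $k$. Then $y_k$ dominates $v$ and $v^h$ on $[s,s+2]$, and $\|(y_k-v^h)(s)\|\ge c\delta(s)$. By (10), Lemma A.3(c) applies with $(w,w')=(v^h,v)$. Together with Lemma A.7, it gives

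$$\|(y_k-v^h)(s)\|\le\frac4{c_1}\|(y_k-v)(s+1)\|\le Ce^{-7\eta S}.$$

Hence $\|v(s+h)-v(s)\|\le Ce^{-7\eta S}$ for all $s\in[S,S+1]$ and all $0<h\le e^{-6\eta S}$. Adding at most $\lceil e^{6\eta S}\rceil$ such increments yields

$$\sup_{0\le h\le1}\|v(S+h)-v(S)\|\le Ce^{-\eta S}.$$

This bound is summable over integers $S$, so $v$ converges. This contradicts the supposition that it does not.

Thus $v$ converges almost surely. By Lemma A.1, $R_n/n$ converges uniformly, and therefore so does $r_n$. Lemma 3.1 identifies the limit as $U(\ell^*)$ for an equilibrium $\ell^*$. On a compact set where the continuous function $U(\ell^*)$ does not vanish, $r_n$ eventually has the same sign as $U(\ell^*)$. This proves the last assertion. □
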